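# The order of trade curves in generic smooth exchange economies

Claude

*Autonomous unpublished manuscript*

A trade curve has order $\ell$ if the gains from trade first appear in the $\ell$th derivative. We ask how high an order is needed to leave every interior state which is not a local Pareto optimum, in a pure exchange economy with $p$ persons and $c$ commodities. The utility functions are $C^\infty$, free of critical points and generic, but need not be convex. With two or three commodities the answer is exactly $p+1$. For each $c\ge4$ it exceeds $p+1$ when $p$ is large. It still grows linearly in $p$, at a rate equal to $(c-1)!$ up to a factor exponential in $c$. No polynomial in $p$ and $c$ bounds it.

## 1. Introduction

This paper studies how many derivatives of a trade must be taken before anyone is seen to gain from it. The setting is the smooth exchange economy of Simon and Titus (1975). They show that an interior state off the critical set $\theta$ admits a first-order trade along a straight line. At a non-degenerate point of $\theta$, they show that a second-order trade along a parabola is available whenever any directed trade is (their Theorems 2 and 6). They suggest that degenerate points call for third-order curves, and more degenerate points for curves of still higher order. Such points cannot in general be perturbed away, since $\theta$ generically has dimension $p-1$. Our question is where this hierarchy ends.

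Let $N(p,c)$ be the least order which suffices, in a generic $C^\infty$ economy without critical points, to trade away from every interior state that is not a local Pareto optimum. Counting one further derivative for each dimension of $\theta$ suggests the value $p+1$. We prove that
$$N(p,2)=N(p,3)=p+1\qquad\text{for all }p\ge2 .$$
With four commodities the count is wrong; for instance $N(276,4)\ge280$. For every $c$ we prove that
$$\frac{(c-1)!}{2^{c-2}}\le\liminf_{p\to\infty}\frac{N(p,c)}p\le\limsup_{p\to\infty}\frac{N(p,c)}p\le 2\cdot16^{c-1}(c-1)!\,.$$
When $p$ and $c$ grow together, $N(p,c)$ can outgrow every polynomial in them. The upper bounds are achieved by polynomial trade curves along which everyone gains. The lower bounds hold on open sets of economies with strictly monotone preferences, in which all persons but one have strictly convex preferences. We do not find the exact value of $N(p,c)$ for $c\ge4$, and we do not treat boundary states.

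The first- and second-order theory is due to Smale (1973), Wan (1975), and Simon and Titus (1975). Saari and Simon (1977) applied singularity theory to degenerate optima, and Wan (1977, 1978) gave algebraic criteria for the local Pareto optima of typical mappings. To our knowledge, this literature does not determine the order of the trades required. The quantitative curve selection lemma of Basu and Roy (2018) gives bounds exponential in the number of variables, which for us grows with $p$. Pukhlikov (2012) treats a related problem, that of bounding the multiplicity of a system of equations by the codimension in which it occurs.

Section 2 defines the order of a trade. Section 3 reduces it to an invariant of a single function, and section 4 explains which degeneracies a generic economy avoids. In section 5 we obtain the linear bound from the theory of multiplicities (Theorem 2). In section 6 we obtain the bound $p+1$ by blowing up points of the plane (Theorem 3). Section 7 constructs the examples and collects the results (Theorem 4).

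We use Arnold, Gusein-Zade and Varchenko (1985) for Milnor numbers, the splitting lemma and finite determinacy; Bochnak, Coste and Roy (1998) for semialgebraic sets; and Huneke and Swanson (2006) for integral closures and multiplicities.

## 2. Economies and the order of a trade

There are $p\ge2$ persons and $c\ge2$ commodities. Throughout, $n=c-1$. Fix total resources $a\in\mathbf R^c$ with positive entries, and put
$$B=\{\xi\in\mathbf R^c\mid 0\le\xi\le a\},\qquad \Omega=\Big\{(x^1,\dots,x^p)\in B^p\ \Big|\ \sum x^k=a\Big\}.$$
An *economy* is a $p$-tuple of $C^\infty$ functions $u_k:B\to\mathbf R$ without critical points. Economies carry the $C^\infty$ topology. A property is *generic* if it holds on an open dense set of economies.

A state $x\in\Omega$ is *interior* if every person holds a positive amount of every commodity. It is a *local Pareto optimum* (LPO) if no nearby state is at least as good for everyone and better for someone. An interior state lies in $\theta$ if the differentials $\mathrm Du_k(x^k)$ are positive multiples of one another.

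A *trade curve from $x$* is a $C^\infty$ map $\gamma:[0,\varepsilon)\to\Omega$ with $\gamma(0)=x$, along which every $u_k$ is non-decreasing and $\sum u_k$ is strictly increasing. Simon and Titus allow piecewise smooth curves, but only the first piece matters here.

*Definition.* The *order* of $\gamma$ is the order of vanishing at $t=0$ of
$$\sum_k\big[u_k(\gamma^k(t))-u_k(x^k)\big].$$
Let $\nu(x)$ be the least order of a trade curve from $x$, with $\nu(x)=\infty$ if there is none of finite order. Let $N(p,c)$ be the least integer $N$ such that, generically, every interior state $x$ is an LPO or has $\nu(x)\le N$.

The order of $\gamma$ is the least of the orders of the individual gains, so it depends only on the preferences. An interior state off $\theta$ has $\nu(x)=1$, by Theorem 2 of Simon and Titus (1975). We may therefore confine attention to $\theta$.

## 3. Reduction to a single function

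Let $F$ be a smooth germ at the origin of a Euclidean space, with $F(0)=0$. Define $\nu(F)$ to be the least $\ell$ for which some smooth arc $y(t)$, with $y(0)=0$, satisfies
$$F(y(t))=-bt^\ell+O(t^{\ell+1}),\qquad b>0 .$$
If there is no such $\ell$, put $\nu(F)=\infty$. This number is unchanged by a change of coordinates, or by adding a sum of squares of new variables. The condition $\nu(F)=\ell$ is a semialgebraic condition on the $\ell$-jet of $F$.

Let $x\in\theta$. Choose linear coordinates $(y,\eta)\in\mathbf R^n\times\mathbf R$ on the commodity space so that $\partial u_k/\partial\eta>0$ at $x^k$ for all $k$. Let $(y_k,\eta_k)$ denote the change in the $k$th person's holding. That person's indifference surface through $x^k$ is a graph $\eta_k=h_k(y_k)$, and all the $h_k$ have the same linear part. Let $f_k$ be $h_k$ less its linear part. Put
$$V=\Big\{(y_1,\dots,y_p)\ \Big|\ \sum y_k=0\Big\},\qquad F=\sum_k f_k(y_k)\Big|_V=\sum_k h_k(y_k)\Big|_V .$$
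Thus $F(y)$ is the net amount of $\eta$ needed to compensate everyone for the exchange $y$. The following is a quantitative form of the reduction in Theorem 7 of Simon and Titus (1975).

**Theorem 1.** *The state $x\in\theta$ is an LPO if and only if $F\ge0$ near $0$. Moreover $\nu(x)=\nu(F)$. If this number is a finite $\ell$, there is a polynomial trade curve from $x$, of degree at most $\ell$, along which each person's gain is $b_kt^\ell+O(t^{\ell+1})$ with $b_k>0$.*

*Proof.* The $k$th person's gain is $\Delta_k=\lambda_k\cdot(\eta_k-h_k(y_k))$, where $\lambda_k$ is smooth and positive. Nearby states are described by $y\in V$ and $\sum\eta_k=0$. Hence
$$\sum_k\Delta_k/\lambda_k=-F(y).$$
So every nearby Pareto improvement has $F(y)<0$, and a trade curve of order $\ell$ gives an arc showing $\nu(F)\le\ell$.

Conversely, given $y\in V$, put $\eta_k=h_k(y_k)-F(y)/p$. This is a state, and $\Delta_k=-\lambda_kF(y)/p$ for each $k$. The first assertion follows. Now apply this construction along an arc realizing $\nu(F)=\ell$, and replace the resulting curve by its Taylor polynomial of degree $\ell$. The resource constraint is preserved, and utilities change only by $O(t^{\ell+1})$. For small $t$ this is the required trade curve. ∎

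For a germ $F$ with a critical point at $0$, let $J(F)$ be the ideal generated by its partial derivatives in the ring of power series. Its colength is the *Milnor number* $\mu(F)$. We write $\mathfrak m$ for the maximal ideal. Recall three facts.

- $\mu=1$ exactly when the Hessian is non-degenerate.
- $\mu=2$ exactly when the kernel of the Hessian is a line on which the cubic Taylor term is not zero.
- $\mu\ge m$ exactly when $J(F)+\mathfrak m^m$ has colength at least $m$. This is an algebraic condition on the $m$-jet.

**Lemma 1.** *Let $F(0)=0$, $\mathrm DF(0)=0$ and $\nu(F)>3$.*

(1) *The Hessian of $F$ is positive semidefinite, and the cubic term of $F$ vanishes on its kernel.*

(2) *If $\mu(F)<\infty$, then either $F\ge0$ near $0$ or $\nu(F)\le2\mu(F)$.*

*Proof.* If (1) fails, a straight line shows that $\nu(F)\le3$.

For (2) we minimize on small spheres, a device used for example by Barone-Netto, Gorni and Zampieri (1996). By (1), the splitting lemma and finite determinacy, we may assume that $F=g(w)+|z|^2$, where $g\in\mathfrak m^4$ is a polynomial with $\mu(g)=\mu(F)$.

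Suppose $g$ takes negative values arbitrarily near $0$. Its minimum points on spheres through such points satisfy
$$\nabla g(w)+sw=0,\qquad g(w)<0, \tag{$*$}$$
for some real $s$, and $s=O(|w|^2)$ because $g\in\mathfrak m^4$. By the curve selection lemma there is an analytic arc $(w(t),s(t))$ through the origin satisfying $(*)$ for small $t>0$. The function $s(t)$ is not identically zero, since otherwise $g$ would be constant along the arc.

Reparametrize so that $s=\pm t^j$, and so that $j$ and the exponents occurring in $w(t)$ have no common divisor. For small $t\ne0$ the points $w(\zeta t)$, with $\zeta^j=1$, are then distinct. All of them are complex solutions near $0$ of $\nabla g+sw=0$, for one small value of $s$. Hence $j\le\mu(g)$.

Finally,
$$\frac{\mathrm d}{\mathrm dt}g(w(t))=-\frac s2\,\frac{\mathrm d}{\mathrm dt}|w(t)|^2 .$$
So $g(w(t))$ has order $j+2\operatorname{ord}w$. This is at most $2j$, since $s=O(|w|^2)$. ∎

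## 4. Generic properties of indifference surfaces

In sections 4–6 we use only the $2c$ coordinate systems in which $\eta$ is plus or minus one commodity and $y$ lists the others. At each point of $\theta$ at least one of these is admissible.

Let $P$ be the space of real polynomials in $y\in\mathbf R^n$ of degree at most $r$, without constant or linear terms. The integer $r\ge2$ is always taken large enough that the conditions under discussion depend only on $r$-jets. For a non-empty set $T$ of persons and a semialgebraic set $Z\subset P^T$, call $\operatorname{codim}Z-|T|$ the *excess* of $Z$.

**Lemma 2.** *Suppose that either*

(1) *$T$ consists of all $p$ persons and $\operatorname{codim}Z\ge p$, or*

(2) *the excess of $Z$ is greater than $n$.*

*Then generically there is no $x\in\theta$ at which the $r$-jets of the $f_k$, $k\in T$, form a point of $Z$.*

*Proof.* Fix one of the coordinate systems. On $r$-jets of functions with $\partial u/\partial\eta>0$, passing to the $r$-jet of the indifference graph $h$ is a rational map. It is a submersion, since $h$ may be varied freely in $u=u(0)+\lambda\cdot(\eta-h(y))$.

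Consider the $T$-tuples of utility jets whose graphs have equal linear parts and have their remaining parts in $Z$. They form a semialgebraic set of codimension $n(|T|-1)+\operatorname{codim}Z$. Its closure $Z^*$ has the same codimension. Put $D=\Omega$ in case (1), and $D=B^T$ in case (2). Since $\dim\Omega=(n+1)(p-1)$ and $\dim B^T=(n+1)|T|$, we have $\operatorname{codim}Z^*>\dim D$ in both cases.

The economies whose jets miss $Z^*$ at every point of $D$ form an open set, because $D$ is compact. To see that this set is dense, fix an economy. For each $(x,z)\in D\times Z^*$ there is exactly one tuple of polynomials $Q_k$, of degree at most $r$, such that the jets of the $u_k+Q_k$ at the $x^k$ form $z$. This tuple depends smoothly on $(x,z)$. The dimension of $D\times Z^*$ is less than that of the space of all tuples. So almost every tuple $(Q_k)$ gives jets missing $Z^*$. ∎

Part (2) limits the degeneracy of any group of persons by the number of commodities alone. We apply the lemma only to finitely many sets $Z$.

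## 5. Bounds on the order: Algebraic techniques

We work in rings of convergent complex power series. Write $\overline I$ for the integral closure of an ideal $I$, and $e(I)$ for the multiplicity of an ideal of finite colength. Recall that $e(\overline I)=e(I)$, and that $e(I)$ equals the colength of $I$ when $I$ is a parameter ideal in a Cohen–Macaulay local ring. We need two further theorems.

**(A)** (Lê–Saito and Teissier; see Greuel (1986, Theorem 1.1).) Let $F_t$ be a holomorphic family of germs, with $F_t(0)=0$, having an isolated critical point at $0$ of constant Milnor number. Then $\partial F_t/\partial t$ is integral over the ideal generated by the derivatives of $F_t$ in the other variables. In particular, its value at $t=0$ lies in $\overline{J(F_0)}$.

**(B)** (Lech (1960).) In a regular local ring of dimension $s$, an ideal $I$ of finite colength satisfies $e(I)\le s!\operatorname{colength}I$.

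In the next lemma, polynomials are real and have no constant or linear terms.

**Lemma 3.** *Let $S\subset P^p$ be a non-empty analytic submanifold of codimension $d$. There is a tuple of polynomials $(f_k)$ with $r$-jet in $S$ such that $\mu(F)<\infty$, and such that the tuples of polynomials $(\varphi_k)$ satisfying*
$$\sum\varphi_k(y_k)\Big|_V\in\overline{J(F)}$$
*form a subspace of codimension at most $d$. The same holds for $S\subset P$ and a single polynomial $f$, with the condition $\varphi\in\overline{J(f)}$.*

*Proof.* The vectors $y_1,\dots,y_{p-1}$ are coordinates on $V$. Start with any point of $S$, and add to each $f_k$, $k<p$, the sum of the $(r+1)$th powers of its variables. The top-degree part of $F$ then has an isolated complex critical point. So $F$ has finitely many complex critical points, and $\mu(F)<\infty$.

Among all tuples of polynomials with $r$-jet in $S$, choose $f$ with $\mu(F)$ least. Suppose the $r$-jet of $\varphi$ is tangent to $S$ at the $r$-jet of $f$; this imposes $d$ linear conditions on $\varphi$. There is then an analytic family $f_t$ of tuples of bounded degree, with $r$-jets in $S$, starting at $f$ with velocity $\varphi$.

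By minimality, $\mu(F_t)\ge\mu(F)$ for real $t$. This condition is analytic, so it holds for small complex $t$ too. Upper semicontinuity makes $\mu(F_t)$ constant, and (A) applies. The proof for a single polynomial is identical. ∎

We first bound the degeneracy of the individual indifference surfaces.

**Lemma 4.** *Let $m\ge3$, and let $d$ be the codimension of $Z_m=\{f\in P\mid\mu(f)\ge m\}$. Then $d\ge2$ and $m\le4^{d-1}$.*

*Proof.* The description of germs with $\mu\le2$ gives $d\ge2$. Choose an analytic submanifold $S\subset Z_m$ of codimension $d$ on which the Hessian has constant corank $\rho\ge1$. Then $d\ge\rho(\rho+1)/2$.

Take $f$ as in Lemma 3. The intersection $\overline{J(f)}\cap\mathfrak m^2$ has codimension at most $d$ in $\mathfrak m^2$. Also, $n-\rho$ of the partial derivatives of $f$ have independent linear parts. So $\overline{J(f)}$ has colength at most $d+1+\rho$.

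Dividing by those derivatives gives a regular local ring of dimension $\rho$. The image of $J(f)$ in it is a parameter ideal of colength $\mu(f)$, and the image of $\overline{J(f)}$ is integral over that ideal. By (B),
$$m\le\mu(f)\le\rho!\,(d+1+\rho).$$
For $\rho=1$ the right side is $d+2\le4^{d-1}$. For $\rho\ge2$, use $\rho!\le2^{\rho(\rho-1)/2}\le2^{d-\rho}$ and $d+1+\rho\le2^{d+\rho-2}$; the latter holds because $d+\rho\ge5$. ∎

Let $H_k$ be the Hessian of $f_k$ at $0$. The kernel of the Hessian of $F$ is
$$K=\{y\in V\mid H_1y_1=\dots=H_py_p\}.$$
Call person $k$ *simple* if $\ker H_k$ is a line. In that case let $e_k$ span the line, and let $\beta_k$ be the value of the cubic term of $f_k$ at $e_k$. A *relation* is a family of numbers $s_k$, indexed by simple persons, with $\sum s_ke_k=0$. It defines the vector $(s_ke_k)\in K$, whose other components are zero. So when $\nu(x)>3$, Lemma 1 gives
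$$\sum\beta_ks_k^3=0\qquad\text{for every relation }s. \tag{+}$$

**Proposition 1.** *Generically, every $x\in\theta$ with $\nu(x)>3$ satisfies $\prod_k\mu(f_k)\le16^n$.*

*Proof.* Put $m_k=\min\{\mu(f_k),4^n+1\}$ and $T=\{k\mid m_k\ge3\}$. Suppose $T$ is non-empty, and let $d_k=\operatorname{codim}Z_{m_k}$. The product of the $Z_{m_k}$, $k\in T$, has excess $\sum_T(d_k-1)$. Only finitely many such products occur, so by Lemma 2 we may assume this excess is at most $n$. Lemma 4 gives $\prod_Tm_k\le4^n$. In particular $m_k=\mu(f_k)$ for every $k$.

It remains to show that at most $2n$ persons have $\mu(f_k)=2$. These persons are simple and have $\beta_k\ne0$. Let $R$ be the complexification of the space of relations among them. Its annihilator $R^\perp$ has dimension at most $n$. Differentiating (+) shows that
$$s\mapsto(\beta_ks_k^2)_k$$
maps $R$ into $R^\perp$. If there were more than $2n$ such persons, then $\dim R>n$. At most $n$ homogeneous equations on $R$ would have a common non-zero solution, so this map would vanish at some $s\neq0$. That is impossible, since every $\beta_k\ne0$. ∎

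We next bound $\mu(F)$. The point is to apply Lech's inequality in the $n$-dimensional space of prices, and not in $V$, whose dimension grows with $p$.

**Proposition 2.** *For each integer $M\ge1$, the set $Z\subset P^p$ defined by*
$$\prod_k\mu(f_k)\le M,\qquad \mu(F)>M\,n!\,(p+n)$$
*has codimension at least $p$.*

*Proof.* Let $Z$ be non-empty, of codimension $d$. Choose an analytic submanifold of $Z$ of codimension $d$, and take $(f_k)$ as in Lemma 3. In $A=\mathbf C\{q_1,\dots,q_n\}$ consider the ideal
$$\mathfrak a=\Big\{g\ \Big|\ g(\nabla f_1(y_1))\big|_V\in\overline{J(F)}\Big\}.$$
It is proper and contains a power of $\mathfrak m$. Apply Lemma 3 to the tuples $(g\circ\nabla f_1,0,\dots,0)$, where $g$ is a real polynomial in $\mathfrak m^2$. We find that $\mathfrak a$ has colength at most $d+n+1$.

Let $\mathcal O=\mathbf C\{y_1,\dots,y_p\}$. Let $\mathfrak b\subset\mathcal O$ be generated by the $n(p-1)$ components of the differences $\nabla f_k(y_k)-\nabla f_1(y_1)$. Make $R=\mathcal O/\mathfrak b$ an $A$-algebra by setting $q=\nabla f_1(y_1)$. Then
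$$\dim_{\mathbf C}R/(q)=\dim_{\mathbf C}\mathcal O/(\nabla f_1,\dots,\nabla f_p)=\prod\mu(f_k)=:M'\le M .$$
The generators of $\mathfrak b$ and the components of $q$ therefore form a regular sequence in $\mathcal O$. So $R$ is Cohen–Macaulay of dimension $n$, and is free of rank $M'$ over $A$. In particular $e(\mathfrak aR)=M'e(\mathfrak a)$.

Let $(z)$ be the ideal generated by the $n$ components of $z=\sum y_k$. The ring $\mathcal O_V=\mathcal O/(z)$ is the local ring of $V$, and $\mathfrak b+(z)$ is the inverse image of $J(F)$. Hence $R/zR=\mathcal O_V/J(F)$, and $e(zR)=\mu(F)$.

A linear projection onto $V$ identifies $\mathcal O_V$ with a subring of $\mathcal O$, and then $J(F)\subset\mathfrak b+(z)$. For $g\in\mathfrak a$, the element $g(\nabla f_1)$ differs by a member of $(z)$ from an element of $\overline{J(F)}\subset\mathcal O_V$. It is therefore integral over $\mathfrak b+(z)$. Passing to $R$ gives $\mathfrak aR\subset\overline{zR}$. By (B),
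$$\mu(F)=e(zR)\le e(\mathfrak aR)=M'e(\mathfrak a)\le M\,n!\,(d+n+1).$$
The definition of $Z$ now forces $d\ge p$. ∎

**Theorem 2.** *For all $p,c\ge2$,*
$$N(p,c)\le2\cdot16^{c-1}(c-1)!\,(p+c-1).$$

*Proof.* Combine Proposition 1, Proposition 2 with $M=16^n$, and Lemma 2(1). Generically, every $x\in\theta$ with $\nu(x)>3$ has $\mu(F)\le16^nn!\,(p+n)$. By Lemma 1 and Theorem 1, such a state is an LPO or has $\nu(x)\le2\mu(F)$. ∎

## 6. Bounds on the order: Geometric techniques

In this section $c\le3$, so that $n\le2$. We show that each additional order costs at least one condition, first for a single function and then for an economy.

We use a standard fact about infinitely near points of the plane (Casas-Alvero (2000, section 4.7)). Let $q_0=0$, and let each $q_{j+1}$ lie on the exceptional curve $E_j$ obtained by blowing up $q_j$. Write $j\to i$ if $j>i$ and $q_j$ lies on the strict transform of $E_i$. Given positive integers $m_j$ for a finite sequence of such points, define $v_j$ by the first of the formulas
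$$v_j=m_j+\sum_{i:\,j\to i}v_i,\qquad m_i\ge\sum_{j:\,j\to i}m_j, \tag{++}$$
and suppose the second holds. Then the germs vanishing to order at least $v_j$ along every $E_j$ form an ideal of colength $\sum m_j(m_j+1)/2$. For real points the defining linear conditions are real.

Counting conditions in this way is classical for equisingular families. What is added below is a comparison of the count with $\nu$, which depends on signs and parity.

**Lemma 5.** *If $n\le2$, the set $\{g\in P\mid\nu(g)=\ell\}$ has codimension at least $\ell-2$.*

*Proof.* For $n=1$, the terms of degrees $2,\dots,\ell-1$ must vanish. Let $n=2$, and take $r\ge2\ell$.

Choose a polynomial arc realizing $\nu(g)=\ell$. Blow up repeatedly, taking $q_j$ to be the initial point of the lifted arc. Let $v_j$ be the order at $q_j$ of the pull-back of $g$, and let $G_j$ be the initial form of this pull-back. Let $m_j$ be the multiplicity of the strict transform at $q_j$. These numbers satisfy (++), and $v_j\le\ell$.

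If $G_j\ge0$, then $G_j$ vanishes in the direction of the lifted arc, since otherwise $g$ would be positive along the arc. This gives $v_{j+1}>v_j$. So there is a first index $s\le\ell$ such that $G_s$ takes a negative value. A half-line from $q_s$ in such a direction projects to an arc on which $g$ is negative of order $v_s$. Hence $v_s=\ell$.

For $j<s$ the form $G_j$ is non-negative, so $v_j$ is even. By (++), $m_j$ is even too. Near $q_s$, the pull-back of $g$ is therefore a product of even powers of equations of exceptional curves and an equation $\tilde g$ of the strict transform. At all but finitely many points of an exceptional curve $E_j$ near $q_s$, the sign of $\tilde g$ is the sign of $G_j$ in the corresponding direction. Thus
$$\tilde g\ge0\quad\text{near }q_s\text{ on every exceptional curve through }q_s .$$
The initial form of $\tilde g$ takes a negative value, so $m_s\ge1$. (If $s=0$, then $m_0\ge2$ by the definition of $P$.) The inequalities in (++) and parity now give $m_j\ge2$ for $j<s$.

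*Case 1: $m_s\ge2$.* Put $h=s$, and keep the points $q_0,\dots,q_s$.

*Case 2: $m_s=1$.* The differential of $\tilde g$ at $q_s$ is non-zero, and vanishes along every exceptional curve through $q_s$. So $E_{s-1}$ is the only such curve, and the strict transform is tangent to it. Consequently $v_{s-1}=\ell-1$. After one more blow-up the strict transform passes through $E_{s-1}\cap E_s$. Redefine $q_{s+1}$ to be this point; it has $m_{s+1}=1$ and $v_{s+1}=2\ell$. Put $h=s-1$, and keep $q_0,\dots,q_{s+1}$.

In both cases $m_j\ge2$ for $j\le h$. Define $d_h=1$, and $d_i=\sum_{j\le h,\,j\to i}d_j$ for $i<h$. The equations in (++) give $v_h=\sum_{j\le h}d_jm_j$. The inequalities give $m_j\ge2d_j$, by descending induction. Hence
$$v_h\le\tfrac12\sum_{j\le h}m_j^2 .$$
The sum of $m_j(m_j+1)/2$ over the points kept is therefore at least $\ell+(s+1)$ in Case 1, and at least $(\ell-1)+s+2$ in Case 2. In either case $g$ lies in an ideal of colength at least $\ell+s+1$, which contains $\mathfrak m^{2\ell}$.

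There are finitely many possibilities for $s$, the $m_j$ and the relation $\to$. For each of them, the points $q_1,\dots,q_s$ depend algebraically on at most $s$ parameters, and in Case 2 they determine $q_{s+1}$. So the polynomials in question have codimension at least $\ell+1$ among all polynomials of degree at most $r$. Since $P$ has codimension $3$ in that space, the lemma follows. ∎

To apply Lemma 5, we need one person whose holding registers every degenerate direction of $F$.

**Lemma 6.** *Let $c\le3$. Generically, for every $x\in\theta$ with $\nu(x)>3$ there is a person $k$ such that $y\mapsto y_k$ is injective on $K$.*

*Proof.* Let $K_0=\{y\in V\mid H_ky_k=0\text{ for all }k\}$. A vector of $K$ with some component zero lies in $K_0$. So it suffices to find $k$ with $y\mapsto y_k$ injective on $K_0$.

By Lemma 2(2), we may exclude any configuration of excess at least $3$. Being simple is one condition on a person, and contributes no excess.

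Suppose first that $n=2$ and $H_k=0$ for some $k$. This has excess $2$, so it holds for only one $k$. If there were a non-zero relation among the simple persons, (+) would impose a further condition on their cubic terms, giving excess at least $3$. Hence there is none, and $y\mapsto y_k$ is injective on $K_0$.

In the remaining cases $K_0$ is the space of relations. If $\dim K_0\le1$, the conclusion is immediate. Otherwise choose a minimal set $T$ of simple persons whose space $R$ of relations has dimension $2$. Then $|T|\le n+2\le4$, and each $s_k$, $k\in T$, is a non-zero linear form on $R$. Let these forms fall into $j$ classes under proportionality, so that $2\le j\le4$.

The cubes of at most four pairwise non-proportional linear forms in two variables are linearly independent. For fixed Hessians, (+) therefore imposes $j$ independent conditions on the $\beta_k$. If $j\ge3$, the excess is at least $3$.

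If $j=2$, then $R$ is spanned by two relations with disjoint supports. Each support contains at least two persons. Hence $|T|=4$, $n=2$, and the four kernel lines coincide in pairs. These coincidences are two further conditions, so the excess is at least $4$. Both possibilities are excluded. ∎

**Theorem 3.** *If $c\le3$, then $N(p,c)\le p+1$.*

*Proof.* By Theorem 2 it suffices to exclude, generically, states with $\nu(x)=\ell$ for each of finitely many $\ell\ge p+2$. Such an $\ell$ is greater than $3$. By Lemmas 1 and 6, the Hessian of $F$ at such a state is positive definite on $V\cap\{y_k=0\}$ for some $k$. There are finitely many choices of $k$; take $k=1$.

Let $Z\subset P^p$ be defined by this definiteness together with $\nu(F)=\ell$. The definiteness involves only $f_2,\dots,f_p$. Fix these. The splitting lemma, with $y_1$ as a parameter, gives coordinates $(y_1,z)$ on $V$ in which
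$$F=f_1(y_1)+G(y_1)+|z|^2,$$
where $G\in\mathfrak m^2$ does not depend on $f_1$. Thus $\nu(F)=\nu(f_1+G)$. By Lemma 5, the possible $f_1$ form a set of codimension at least $\ell-2\ge p$. So $\operatorname{codim}Z\ge p$, and Lemma 2(1) applies. ∎

## 7. Trades of high order

A lower bound for $N(p,c)$ requires an open set of economies, each having a state that is hard to leave. We use the $p$ utility levels as parameters with which to restore a given singularity after any small perturbation.

**Proposition 3.** *Let $f\in\mathfrak m^2$ be a real polynomial in $w=(w_1,\dots,w_\rho)$, where $\rho\le n$. Let $I\subset\mathfrak m^2$ be a monomial ideal of finite colength in $\mathbf R[[w]]$. Suppose that*
$$p\ \ge\ \dim\mathbf R[[w]]\Big/\Big(I+\sum_i\mathbf R\,\frac{\partial f}{\partial w_i}\Big).$$
*Given $r$ and $\varepsilon>0$, there is a non-empty open set of economies, each having a state $x\in\theta$ at which, in suitable coordinates,*
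$$F=\hat f(w)+|z|^2 .$$
*Here the Taylor series of $\hat f-f$ lies in $I$, and its $r$-jet has norm less than $\varepsilon$. In particular $\nu(x)=\nu(\hat f)$. In these economies all preferences are strictly monotone, and those of the first $p-1$ persons are strictly convex.*

*Proof.* Choose polynomials $g_1,\dots,g_{p-1}$ vanishing at $0$ which, together with $1$ and the $\partial f/\partial w_i$, span $\mathbf R[[w]]/I$. Write $y=(w,w')\in\mathbf R^\rho\times\mathbf R^{n-\rho}$. For a real parameter $v$ put
$$h_k(y,v)=(p-1)|y|^2+v\big(1+g_k(-(p-1)w)\big)\qquad(k<p),$$
$$h_p(y,v)=f(w)-|w|^2+v .$$
Near the origin, the equation $\eta=h_k(y,v)$ defines a function $v=U_k(y,\eta)$, whose differential at the origin is $\mathrm d\eta$.

Use as coordinates on the commodity space
$$(y,\eta)=\delta\,(\xi_1,\dots,\xi_n,\ \xi_1+\dots+\xi_c),\qquad \xi=x^k-a/p,$$
and let $u_k$ be $U_k$ in these coordinates. For small $\delta>0$, each $u_k$ is defined on $B$ and has positive partial derivatives there. For $k<p$ its Hessian is negative definite on the kernel of its differential. These properties are open.

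For $\mathbf v=(v_1,\dots,v_p)$ consider the function $\Phi(y;\mathbf v)=\sum h_k(y_k,v_k)$ on $V$. Write $y_p=(w,w')$ and $y_k=z_k-y_p/(p-1)$ for $k<p$, so that $\sum_{k<p}z_k=0$. Then
$$\Phi(y;0)=f(w)+|w'|^2+(p-1)\sum_{k<p}|z_k|^2 .$$
For small $(w,\mathbf v)$, the function $\Phi$ has a unique critical point near $0$ in the variables $(w',z)$, and it is a non-degenerate minimum. Let $G(w;\mathbf v)$ be the critical value. At $\mathbf v=0$,
$$G=f,\qquad \frac{\partial G}{\partial v_k}=1+g_k\quad(k<p),\qquad\frac{\partial G}{\partial v_p}=1 .$$
Let $\Psi(w^0,\mathbf v)$ be the class modulo $I$ of the Taylor series of $w\mapsto G(w^0+w;\mathbf v)-f(w)$. Then $\Psi(0,0)=0$. By the choice of the $g_k$, the map $\Psi$ is a submersion there.

For a nearby economy, define $\hat h_k(\cdot,v)$ as the graph of the $k$th person's level surface at level $v$. Form $\hat\Phi$, $\hat G$ and $\hat\Psi$ in the same way. They are close to $\Phi$, $G$ and $\Psi$, with any given number of derivatives, on fixed neighborhoods of the origin. So $\hat\Psi$ has a zero $(w^0,\mathbf v)$ close to the origin. Put $\hat f(w)=\hat G(w^0+w;\mathbf v)$. This germ has the stated relation to $f$, and in particular it lies in $\mathfrak m^2$.

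The corresponding point $y^0\in V$ is therefore a critical point of $\hat\Phi(\cdot\,;\mathbf v)$, with critical value $0$. Put $\eta_k=\hat h_k(y_k^0,v_k)$. Since the critical value is $0$, these holdings form a state $x$, which is interior because it is near the equal division. Since $y^0$ is critical, the indifference surfaces there have equal slopes, so $x\in\theta$. Its function $F$ is $\hat\Phi(y^0+\cdot\,;\mathbf v)$. The splitting lemma with parameter $w$ puts it in the required form. ∎

In each example we take $r$ large and $\varepsilon$ small. The state obtained has finite $\nu(x)$, so it is not an LPO and $N(p,c)\ge\nu(x)$.

*Example 1.* Take $\rho=1$, $f=-w^{p+1}$ and $I=(w^{p+1})$. The dimension in Proposition 3 is $p$. Since $\hat f=-bw^{p+1}+\cdots$ with $b>0$, we obtain
$$N(p,c)\ge p+1\qquad\text{for all }p,c\ge2 .$$

*Example 2.* Let $2\le\rho\le n$. Let $b_1,\dots,b_\rho\ge2$ be pairwise coprime, with product $\Lambda$. Choose $1/\rho<\kappa<1/(\rho-1)$, and put
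$$Q(s)=\sum s_i^2-\kappa\Big(\sum s_i\Big)^2,\qquad f(w)=Q(w_1^{b_1},\dots,w_\rho^{b_\rho}).$$
The form $Q$ is positive definite on each coordinate hyperplane, and negative at $(1,\dots,1)$. Let $I$ be generated by the monomials $w^\alpha$ with $\sum\alpha_i/b_i\ge2$.

By coprimality, $\sum\alpha_i/b_i=2$ forces $b_i\mid\alpha_i$ for every $i$. So the Taylor series of $\hat f$ consists of $\hat Q(w_1^{b_1},\dots,w_\rho^{b_\rho})$ and terms with $\sum\alpha_i/b_i>2$. The quadratic form $\hat Q$ is close to $Q$, and has the same two properties. Along the arc $w_i=t^{\Lambda/b_i}$, the germ $\hat f$ is negative of order $2\Lambda$.

For any arc that is not flat, put $\omega=\min_i b_i\operatorname{ord}w_i$, and let $s_i$ be the coefficient of $t^\omega$ in $w_i^{b_i}$. Then $s\ne0$ and
$$\hat f(w(t))=\hat Q(s)\,t^{2\omega}+O(t^{2\omega+1}).$$
If $\hat f$ is negative along the arc, no $s_i$ can vanish. Every $b_i$ then divides $\omega$, and so does $\Lambda$. Hence $\nu(\hat f)=2\Lambda$.

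To estimate the colength of $I$, attach a unit cube to each exponent $\alpha$ with $\sum\alpha_i/b_i<2$. These cubes lie in a simplex of volume $\Lambda(2+\sum1/b_i)^\rho/\rho!$. Therefore
$$N(p,c)\ge2\Lambda\qquad\text{whenever}\qquad p\ge\frac{\Lambda}{\rho!}\Big(2+\sum_i\frac1{b_i}\Big)^\rho .$$

For an exact count take $(b_1,b_2,b_3)=(4,5,7)$, so that $2\Lambda=280$. The numbers of solutions of $35\alpha_1+28\alpha_2+20\alpha_3<280$ with $\alpha_1=0,\dots,7$ are
$$81,\ 65,\ 49,\ 35,\ 23,\ 15,\ 8,\ 3,$$
with total $279$. The three partial derivatives of $f$ have distinct weights below $280$, so they are independent modulo $I$. Thus $N(276,c)\ge280$ for every $c\ge4$.

*Remark.* Take instead $(b_1,b_2)=(2,3)$. The ideal has colength $16$ and the two partial derivatives are independent modulo it, so the example applies when $p\ge14$ and $c\ge3$. Along any smooth trade curve from the resulting state, $\hat f(w)+|z|^2<0$ for $t>0$. The argument above gives $w=O(t^2)$, hence $z=O(t^2)$ and $y'(0)=0$. The inequalities $\eta_k\ge h_k(y_k)$, together with $\sum\eta_k=0$, then give $\eta_k'(0)=0$. So trade is possible, but every smooth trade curve starts with zero velocity. Simon and Titus (1975, section 8) obtained this behavior from an infinitely flat spiral. Here it occurs on an open set of economies.

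*Example 3.* This example uses a chain of binomials, like the familiar examples of large Łojasiewicz exponents; see Kollár (1999). Take $\rho=n\ge2$, with variables $s,w_1,\dots,w_{n-1}$, and write $w_0=s^2$. Put
$$f=\sum_{i=1}^{n-1}(w_i^2-sw_{i-1})^2-s^7,\qquad I=\mathfrak m^7 .$$
The colength of $I$ is $\binom{n+6}6$. The germ $\hat f$ is the same sum of squares plus a remainder in $\mathfrak m^7$, in which $s^7$ has a negative coefficient. All the squares vanish along the arc
$$s=t^{2^{n-1}},\qquad w_i=t^{2^{n-1}+2^{n-1-i}},$$
and $\hat f$ is negative of order $7\cdot2^{n-1}$ there.

Now take any arc along which $\hat f$ is negative of finite order. Let $\omega$ be the least order of its components, and put $\omega_i=\operatorname{ord}w_i$. Since the remainder has order at least $7\omega$, so does $\hat f$, and each binomial $w_i^2-sw_{i-1}$ has order greater than $3\omega$.

We have $\omega_0>\omega$. If $\omega_{i-1}>\omega$, then $sw_{i-1}$ has order greater than $2\omega$, so $\omega_i>\omega$. It follows that $\operatorname{ord}s=\omega$ and $\omega_0=2\omega$. Next, if $\omega_{i-1}\le2\omega$, the two terms of the $i$th binomial must have equal order, so $2\omega_i=\omega+\omega_{i-1}$. By induction $\omega_i=(1+2^{-i})\omega$. Taking $i=n-1$ shows that $2^{n-1}$ divides $\omega$. Hence $\nu(\hat f)=7\cdot2^{n-1}$.

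We can now collect the results.

**Theorem 4.** *Consider $C^\infty$ economies without critical points, and interior states, as in section 2.*

(1) *$N(p,2)=N(p,3)=p+1$ for every $p\ge2$.*

(2) *For every $c\ge2$,*
$$\frac{(c-1)!}{2^{c-2}}\le\liminf_{p\to\infty}\frac{N(p,c)}p\le\limsup_{p\to\infty}\frac{N(p,c)}p\le2\cdot16^{c-1}(c-1)!\,.$$
*In particular, for each $c\ge4$ we have $N(p,c)>p+1$ for all large $p$.*

(3) *If $c\ge3$ and $p\ge\binom{c+5}6$, then $N(p,c)\ge7\cdot2^{c-2}$. Hence no polynomial in $p$ and $c$ bounds $N(p,c)$.*

*Proof.* Part (1) follows from Theorem 3 and Example 1. Part (3) is Example 3. The upper bound in (2) is Theorem 2, and the lower bound for $c=2$ follows from (1).

For $c\ge3$ use Example 2 with $\rho=n$. Given $\varepsilon>0$, choose distinct primes $b_1,\dots,b_{n-1}$ whose reciprocals have sum less than $\varepsilon/2$. For large $p$, let $b_n$ be the largest integer congruent to $1$ modulo $b_1\cdots b_{n-1}$ for which
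$$\Lambda(2+\varepsilon)^n/n!\le p .$$
Then $1/b_n<\varepsilon/2$ for large $p$, so $N(p,c)\ge2\Lambda$. As $p\to\infty$, the ratio $2\Lambda/p$ tends to $2\,n!/(2+\varepsilon)^n$. Let $\varepsilon\to0$. The resulting bound $n!/2^{n-1}$ is greater than $1$ when $n\ge3$. ∎

The lower bound in (2) is exact for $c=2$ and $c=3$. Our proof of the upper bound makes little use of the parity constraints which were decisive in Lemma 5. This leads to the following conjecture, which we have not proved for any $c\ge4$.

*Conjecture.* For every $c\ge2$, the ratio $N(p,c)/p$ tends to $(c-1)!/2^{c-2}$ as $p\to\infty$.
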